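\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NEgap}{\textup{\texttt{NE-gap}}}
\newcommand{\Reg}{\textup{Reg}}
\newcommand{\Adv}{\overline{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{On the Polylogarithmic Nash Regret of Decentralized Softmax Sign-Gradient Play in Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

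\begin{document}
\maketitle

\begin{abstract}
Independent policy gradient methods are a standard way to learn Nash equilibria (NEs) in Markov potential games (MPGs). They are usually judged by their Nash regret, the sum of the NE-gaps of the first $T$ policies played. The known bounds grow like $\sqrt T$, unless they contain trajectory dependent constants that can be arbitrarily large. We give a randomized variant of softmax gradient play whose Nash regret is $O(\log^3T)$ in every MPG, in expectation and with high probability. The constant is linear in the number of agents and does not depend on the action sets or the initialization. The average NE-gap therefore falls below $\epsilon$ after $\widetilde O(1/\epsilon)$ iterations, in place of $O(1/\epsilon^2)$. All agents run the same rule, see only their own advantage functions, and share no randomness. The main tool is an inequality showing that independent noise on the logits prevents simultaneous sign-gradient steps from lowering the expected potential, however small the gradients are. Errors in the advantages or in the potential enter the bound linearly. A three-agent example shows that best response with a fixed update probability has regret $\Omega(\sqrt T)$.
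\end{abstract}

\section{Introduction}\label{sec:intro}
Traffic networks, energy markets and robot teams consist of agents that adapt at the same time without a central authority. Policy gradient methods suit such systems, because an agent needs only its own reward to use them. The price of this independence is interference: two updates that are each profitable can be harmful when made together. Since the system keeps operating while it learns, one wants to control the distance from equilibrium of all the policies that are played.

The usual model is the stochastic game \cite{shapley}. We study the subclass of Markov potential games (MPGs), which contains all identical interest games. Under the direct parameterization, independent gradient methods reach an $\epsilon$-Nash equilibrium (NE) of an MPG in $O(1/\epsilon^2)$ iterations \cite{zhangren,leonardos,ding}. Under the softmax parameterization, Fox et al.\ \cite{fox} proved asymptotic convergence of natural gradient play, and Zhang, Mei, Dai, Schuurmans and Li \cite{source} gave finite time rates. Their unregularized rates \cite[Theorem 5]{source} assume isolated stationary policies and depend on $1/c$, where $c$ is the infimum along the trajectory of the probability of the greedy actions. With a $\log$-barrier they remove both restrictions and bring the average NE-gap below $\epsilon$ in $O(1/\epsilon^2)$ iterations \cite[Theorem 7]{source}. Equivalently, the Nash regret is $O(\sqrt T)$.

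Later work improved these bounds in several ways. The dependence on the number of agents was reduced in \cite{cen} for static games and in \cite{alatur} for MPGs. Sun et al.\ \cite{sun} obtained an $O(1/\epsilon)$ bound, which keeps the isolation assumption and the factor $1/c$ and also requires a positive limiting gap $\delta^*$ between the best and second best actions. Unmodified natural gradient play cannot have a bound with polynomial constants, since multiplicative weights can need exponential time in two-player potential games \cite{anagnostides}. Approximate potentials and bandit feedback are treated in \cite{guo,etesami}. To our knowledge, $O(\sqrt T)$ has remained the best Nash regret for independent learning with constants polynomial in the size of the game.

Coordination removes the difficulty. If only one agent moves at a time, $O(1/\epsilon)$ improving moves lead to an $\epsilon$-NE, and several algorithms are built on such sequential updates \cite{song,chen,guo}. If a coordinator picks the mover at random, the performance difference lemma even gives bounded expected regret, and numbered agents with agreed time slots can imitate this. Gradient play has no such device, because all agents follow the same rule. Letting them update rarely and at random, known as inertia \cite{young,arslan}, makes simultaneous moves less frequent but does not exclude them. In Section~\ref{sec:example} these collisions alone force regret of order $\sqrt T$.

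\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.65}
\begin{tabular}{|c|c|}
\hline
Algorithm & Iterations for average NE-gap $\le\epsilon$\\
\hline
Softmax gradient play \cite{source} & $O\big(\frac{n\max_i|\cA_i|M^2}{(1-\gamma)^4c^2\epsilon^2}\big)^*$\\
\hline
Softmax natural gradient play \cite{source} & $O\big(\frac{nM}{(1-\gamma)^3c\,\epsilon^2}\big)^*$\\
\hline
Softmax natural gradient play \cite{alatur} & $O\big(\frac{\sqrt nM}{(1-\gamma)^3c\,\epsilon^2}\big)^*$\\
\hline
Softmax natural gradient play \cite{sun} & $O\big(\frac{\sqrt nM}{(1-\gamma)^2c\,\delta^*\epsilon}\big)^*$, after a transient\\
\hline
Natural gradient play + $\log$-barrier \cite{source} & $O\big(\frac{n\max_i|\cA_i|M^2}{(1-\gamma)^4\epsilon^2}\big)$\\
\hline
Projected $Q$-ascent \cite{ding,alatur} & $O\big(\frac{\tilde\kappa\sum_i|\cA_i|}{(1-\gamma)^4\epsilon^2}\big)$\\
\hline
\textbf{Perturbed sign-gradient play} & $\boldsymbol{\widetilde O\big(\frac{n|\cS|\kappa}{(1-\gamma)\epsilon}\big)}$\\
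\hline
\end{tabular}
\caption{Independent learning in MPGs with exact policy evaluation, for a stage potential of range $O(1)$. The new bound is in bold. A star marks bounds that assume isolated stationary policies and contain trajectory dependent constants. $M$ and $\kappa$ are defined in \eqref{eq:M} and satisfy $|\cS|\kappa\le M^2$; $\tilde\kappa\le|\cS|$ is the minimax mismatch coefficient used in \cite{ding,alatur}.}
\label{tab:summary}
\end{table}

\medskip\noindent\textbf{Our contribution:}
We give a decentralized softmax rule, \emph{perturbed sign-gradient play}, whose Nash regret is $O(\log^3T)$ with polynomial constants (Theorem~\ref{thm:main} and Table~\ref{tab:summary}). For a fixed number of agents and states the regret is $O(\log T)$. Every policy that is ever evaluated counts towards the regret, and the rule does not need to know $T$ or $\epsilon$. Compared with \cite[Theorem 7]{source}, in the same performance measure and up to logarithms, $\epsilon^{-2}$ becomes $\epsilon^{-1}$, $(1-\gamma)^{-4}$ becomes $(1-\gamma)^{-1}$, and the number of actions disappears. Compared with \cite{sun}, the $1/\epsilon$ rate no longer involves $c$, $\delta^*$, a transient, or isolated stationary policies. The result also tolerates inexact advantages and approximate potentials (Theorem~\ref{thm:robust}). These guarantees are for a modified update that uses the same information as natural gradient play. We make no new claim about the four dynamics analyzed in \cite{source}.

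\section{Problem settings}
We use the model of \cite{source}. There are $n$ agents, a finite state space $\cS$, finite action sets $\cA_i$ with $|\cA_i|\ge2$, a transition kernel $P$, rewards $r_i:\cS\times\cA\to[0,1]$ with $\cA=\prod_i\cA_i$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Given the state, the agents act independently according to the softmax policies
\[
\pi_{\theta_i}(a_i|s)=\frac{\exp(\theta_{s,a_i})}{\sum_{a_i'\in\cA_i}\exp(\theta_{s,a_i'})}.
\]
Let $V_i^\theta$ and $Q_i^\theta$ be the discounted value and action value functions of agent $i$, and let $J_i(\theta):=\bE_{s\sim\rho}V_i^\theta(s)$. The averaged advantage and the visitation distribution are
\[
\Adv_i^\theta(s,a_i):=\bE_{a_{-i}\sim\pi_{\theta_{-i}}(\cdot|s)}Q_i^\theta(s,a_i,a_{-i})-V_i^\theta(s),\qquad
d_\theta(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\theta(s(t)=s),
\]
where $s(0)\sim\rho$. Note that $\sum_{a_i}\pi_{\theta_i}(a_i|s)\Adv_i^\theta(s,a_i)=0$ and $|\Adv_i^\theta|\le1/(1-\gamma)$. If $\pi'$ is obtained from $\pi_\theta$ by giving agent $i$ any other stationary policy, the performance difference lemma \cite{kakade} states that
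\begin{equation}\label{eq:pdl}
J_i(\pi')-J_i(\theta)=\frac1{1-\gamma}\sum_{s,a_i}d_{\pi'}(s)\pi_i'(a_i|s)\Adv_i^\theta(s,a_i).
\end{equation}
The softmax policy gradient is \cite{agarwal,source}
\begin{equation}\label{eq:grad}
\frac{\partial J_i(\theta)}{\partial\theta_{s,a_i}}=\frac1{1-\gamma}d_\theta(s)\pi_{\theta_i}(a_i|s)\Adv_i^\theta(s,a_i).
\end{equation}

\begin{definition}[NE-gap and Nash regret]
Let $\NEgap_i(\theta):=\sup_{\theta_i'}J_i(\theta_i',\theta_{-i})-J_i(\theta)$ and $\NEgap(\theta):=\max_i\NEgap_i(\theta)$. We call $\theta$ an $\epsilon$-NE if $\NEgap(\theta)\le\epsilon$. The Nash regret of a sequence $\theta^{(0)},\theta^{(1)},\dots$ is
\[
\Reg(T):=\sum_{t=0}^{T-1}\Gamma(\theta^{(t)}),\qquad\text{where }\ \Gamma(\theta):=\sum_{i=1}^n\NEgap_i(\theta).
\]
\end{definition}
Earlier work takes the maximum over agents where we take the sum, so our upper bounds apply to that version too.

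\begin{definition}[MPG]\label{def:mpg}
The game is an MPG if there is a function $\phi:\cS\times\cA\to[\phi_{\min},\phi_{\max}]$ whose discounted value $V_\phi^\theta$ satisfies
\[
V_i^{(\theta_i',\theta_{-i})}(s)-V_i^{\theta}(s)=V_\phi^{(\theta_i',\theta_{-i})}(s)-V_\phi^{\theta}(s)\qquad\text{for all }i,s,\theta,\theta_i'.
\]
\end{definition}
The total potential $\Phi(\theta):=\bE_{s\sim\rho}V_\phi^\theta(s)$ takes values in an interval of length $\Delta:=(\phi_{\max}-\phi_{\min})/(1-\gamma)$. The results of \cite{source} use the following exploration condition.

\begin{assumption}\label{as:explore}
$\underline d(s):=\inf_\theta d_\theta(s)>0$ for every $s\in\cS$.
\end{assumption}
Our main theorem does not need it. We set
\begin{equation}\label{eq:M}
M:=\max_s\frac1{\underline d(s)},\qquad D_\infty:=\max_s\frac{\sup_\theta d_\theta(s)}{\underline d(s)},\qquad\kappa:=\min\Big\{D_\infty,\frac{|\cS|}{1-\gamma}\Big\},
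\end{equation}
with $M=D_\infty=\infty$ if the assumption fails. Then $1\le\kappa\le D_\infty\le M$ and $|\cS|\le M$.

\section{Relationship between independent noise and potential ascent}\label{sec:noise}
The standard analysis uses the smoothness of $\Phi$. When the gradient has size $\epsilon$, smoothness certifies only a step of length $O(\epsilon)$, which gains $O(\epsilon^2)$. To do better we need steps whose length does not shrink with the gradient. This section shows that the structure of $\Phi$ along single logits permits such steps.

Let $\sigma(z):=1/(1+e^{-z})$. We call $g:\bR\to\bR$ \emph{logistic} if $g(z)=c_0+c_1\sigma(z+c_2)$ for real constants $c_0,c_1,c_2$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, the derivative of such a function has constant sign and satisfies
\begin{equation}\label{eq:ratio}
|g'(z)|\le e^{|z-z'|}|g'(z')|\qquad\text{for all }z,z'.
\end{equation}

\begin{lemma}[Proof given in Appendix~\ref{app:noise}]\label{lem:logistic}
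In any stochastic game, $J_i$ is a logistic function of each logit $\theta_{s,a_i}$ of agent $i$ when all other logits are fixed.
\end{lemma}
This is a quantitative form of the known fact that changing a policy at one state moves its value along a line segment \cite{dadashi}. In an MPG it implies that $\Phi$ is logistic along \emph{every} coordinate. The next lemma uses only this property. Its parameters $\alpha$ and $\beta'$ are needed for Section~\ref{sec:robust} and can be taken to be zero at first reading.

\begin{lemma}[Ascent under independent noise; proof given in Appendix~\ref{app:noise}]\label{lem:noise}
Let $1\le K\le k$ be integers, $\eta=1/(1000k)$ and $\alpha,\beta'\ge0$. Let $f:\bR^K\to\bR$, and suppose that each line parallel to a coordinate axis carries a logistic function $g$ of that coordinate with $0\le f-g\le\alpha$ on the line. Consider random variables $\xi,b,W$ such that:
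\begin{itemize}
\item $\xi$ is uniform on $\{-1,1\}^K$;
\item $b\in\{-1,0,1\}^K$, and for each $j$ the function $g$ on the $j$-th line through $\eta\xi$ satisfies $b_j=\sign g'(\eta\xi_j)$ or $|g'(\eta\xi_j)|\le\beta'$;
\item $W\subseteq\{1,\dots,K\}$ contains each index independently with probability $10\eta$, and is independent of $(\xi,b)$.
\end{itemize}
Let $b_W$ equal $b$ on $W$ and $0$ elsewhere. Then
\[
\bE f\big(\eta(\xi+b_W)\big)\ge f(0)-2K\alpha-\beta'.
\]
\end{lemma}
For $\alpha=\beta'=0$ there is no second order error term, although $\eta$ does not depend on $f$. To see why, suppose that $f$ is close to $-Cx_1x_2$ near the origin. A joint step can lose $C\eta^2$ through the interaction. After the noise, however, each partial derivative has size $C\eta$, so a single step gains $C\eta^2$. Single steps are much more likely than joint ones, and $C$ cancels in the comparison. The lemma extends this to interactions of all orders.

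\section{Perturbed sign-gradient play}\label{sec:alg}
A \emph{block} is a pair $(i,s)$ of an agent and a state. Let $m:=n|\cS|$ be the number of blocks. Time is divided into epochs $\ell=1,2,\dots$, and epoch $\ell$ has $H_\ell$ iterations, where
\begin{equation}\label{eq:params}
k_\ell:=\min\{m,\lceil2\log_2(\ell+1)\rceil\},\quad
\eta_\ell:=\frac1{1000k_\ell},\quad
L_\ell:=2\log\frac{\ell+1}{1-\gamma},\quad
H_\ell:=2\Big\lceil\frac{L_\ell}{\eta_\ell^2}\Big\rceil.
\end{equation}
A block is either asleep, or awake with one marked action. All blocks start each epoch asleep. In iteration $t$, every agent $i$ receives $\Adv_i^{(t)}:=\Adv_i^{\theta^{(t)}}$ and applies the following steps to each of its blocks $(i,s)$, using independent private coins.
\begin{enumerate}
\item \emph{Gradient step.} If the block is awake with marked action $a_i$, then with probability $10\eta_\ell$ set
\[
\theta_{s,a_i}\leftarrow\theta_{s,a_i}+\eta_\ell\sign\Adv_i^{(t)}(s,a_i).
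\]
\item \emph{Waking.} If the block is asleep, it wakes with probability $1/(mH_\ell)$. It then marks an action $a_i\in\argmax\Adv_i^{(t)}(s,\cdot)$, with ties broken by a fixed rule, and lifts the log-odds of that action to at least $-L_\ell$:
\[
\textstyle\theta_{s,a_i}\leftarrow\max\big\{\theta_{s,a_i},\ \log\sum_{a_i'\ne a_i}\exp(\theta_{s,a_i'})-L_\ell\big\}.
\]
\item \emph{Noise.} If the block is now awake, add $+\eta_\ell$ or $-\eta_\ell$, with equal probability, to its marked logit.
\end{enumerate}
The result is $\theta^{(t+1)}$. Steps 2 and 3 are skipped in the last iteration of each epoch.

By \eqref{eq:grad}, Step 1 follows the sign of the policy gradient at every visited state, as in sign-based optimization \cite{bernstein}. Step 2 is a form of inertia \cite{young,arslan}. An agent needs $n$, $|\cS|$, $\gamma$ and the iteration counter. It does not use its own index, and it is not told who else is awake. Each iteration takes one policy evaluation.

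\subsection{Finite time convergence rate}
\begin{theorem}[Proof given in Appendix~\ref{app:main}]\label{thm:main}
There is an absolute constant $C$ such that, in every MPG, from every initialization $\theta^{(0)}$ and for every $T\ge2$, perturbed sign-gradient play satisfies
\begin{equation}\label{eq:main}
\bE\,\Reg(T)\le R_T:=C\,n|\cS|\kappa\Big(1+\frac{\phi_{\max}-\phi_{\min}}{1-\gamma}\Big)\min\{n|\cS|,\log T\}^2\,\log\frac{T}{1-\gamma}.
\end{equation}
For every integer $r\ge1$ we have $\Pr(\Reg(T)>3rR_T)\le2^{-r}$. Moreover, $\bE\,\NEgap(\theta^{(t)})\to0$ as $t\to\infty$, and the NE-gaps at the starts of the epochs have a finite sum almost surely.
\end{theorem}
In particular, $\frac1T\sum_{t<T}\bE\,\NEgap(\theta^{(t)})\le\epsilon$ for all $T$ beyond $\widetilde O(n|\cS|\kappa(1+\Delta)/\epsilon)$.

\begin{remark}[\textbf{Proof sketch and novelty}]
As in \cite{source}, we prove a sufficient ascent inequality and telescope it. Here the ascent is linear in the NE-gap. With probability $\Omega(1/m)$, a given block wakes early and is the only one to wake in its epoch. It then moves almost all the way to its greedy action (Lemma~\ref{lem:alone}). When $m\ge2$, several blocks wake in a constant fraction of the epochs. Lemma~\ref{lem:noise} shows that such epochs lose only a summable amount of potential in expectation (Lemma~\ref{lem:epoch}). This controls the gaps at the starts of the epochs.

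The policies inside an epoch need a separate argument, since a large gap could appear and vanish before any agent uses it. Waking is memoryless and all blocks stop together. Hence anything that can happen in the middle of an epoch happens at its end with comparable probability (Lemma~\ref{lem:shift}). This observation and Lemma~\ref{lem:noise} are the new ingredients.
\end{remark}

\noindent\textbf{Discussion on the parameters:}
The lift in Step 2 is what removes $c$ and $|\cA_i|$. It moves probability at most $e^{-L_\ell}$, and sign steps then cross the log-odds interval $[-L_\ell,L_\ell]$ in time proportional to $L_\ell$. The dependence of \eqref{eq:main} on $n$ and $T$ cannot be improved by more than logarithmic factors, for a simple reason. Take one state, $\gamma=0$, and $n\ge2$ agents with $n$ actions each, who all receive reward $1$ if someone plays action $1$ and $0$ otherwise. The uniform initial policy alone contributes $n(1-1/n)^n\ge n/4$ to the regret. We do not claim that the dependence on $n$ is optimal when the gaps are maximized over agents, and for large $n$ and moderate $\epsilon$ the starred bounds in Table~\ref{tab:summary} can be smaller.

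\section{Gradient play with inexact advantages and potentials}\label{sec:robust}
The rate does not rely on exact evaluation. A \emph{$\beta$-accurate oracle} returns, at a parameter $\theta$, arrays $\widehat A_1,\dots,\widehat A_n$ with $|\widehat A_i-\Adv_i^\theta|\le\beta$ entrywise. Its output may be random and biased, but its conditional law given the past must depend only on $\theta$. Following \cite{guo}, we call $\Phi$ an \emph{$\alpha$-potential} if
\[
\big|\Phi(\theta_i',\theta_{-i})-\Phi(\theta)-J_i(\theta_i',\theta_{-i})+J_i(\theta)\big|\le\alpha\qquad\text{for all }i,\theta,\theta_i'.
\]
It need not be the value of a stage function $\phi$. Thus the case $\alpha=0$ includes the broader notion of MPG in \cite{leonardos,ding}.

\begin{theorem}[Proof given in Appendix~\ref{app:robust}]\label{thm:robust}
Suppose that Assumption~\ref{as:explore} holds and that the game has an $\alpha$-potential with values in an interval of length $\Delta$. Run perturbed sign-gradient play from any initialization, with a $\beta$-accurate oracle in place of the exact advantages. Then for every $T\ge2$,
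\[
\frac{\bE\,\Reg(T)}T\le163\,n|\cS|D_\infty H_{T+1}\Big(\frac{1+\Delta}T+\alpha+\frac\beta{1-\gamma}\Big),
\]
where $H_{T+1}=O\big(\min\{n|\cS|,\log T\}^2\log\frac T{1-\gamma}\big)$.
\end{theorem}

\section{An illustrative example}\label{sec:example}
Most blocks are asleep at any time, so one may ask whether rare updates alone explain Theorem~\ref{thm:main}. Consider \emph{best response with inertia}: in each iteration, each agent independently switches to an exact best response with a fixed probability $p$.

Fix $T\ge2$. Take one state, $\gamma=0$, and three agents with actions $\{0,1,\dots,T\}$ and common reward
\begin{equation}\label{eq:example}
r(a)=\begin{cases}\frac12+\frac{\max_ia_i}{2T}&\text{if the largest entry of $a$ exceeds the second largest by exactly $1$,}\\[2pt]0&\text{otherwise.}\end{cases}
\end{equation}
Either of the two trailing agents gains a little by overtaking the leader. If both do so at once, the reward drops to zero.

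\begin{proposition}[Proof given in Appendix~\ref{app:example}]\label{prop:example}
In the game \eqref{eq:example}, best response with inertia started at $(0,0,0)$ has $\bE\,\Reg(T)\ge\sqrt T/12$ for every $p\in(0,1]$. Perturbed sign-gradient play has $\bE\,\Reg(T)=O(\log T)$ from every softmax initialization, with an absolute constant.
\end{proposition}
A large $p$ causes many collisions, and a small $p$ makes the recovery from each one slow. Lemma~\ref{lem:noise} removes this tradeoff.

\section{Discussions and conclusions}
We have shown that identical, uncoordinated softmax learners can achieve polylogarithmic Nash regret in every MPG, with polynomial constants that do not depend on the trajectory. Several limitations remain. The rule uses private randomness and a common iteration counter, and it updates few blocks at a time. Its numerical constants were chosen to keep the proofs short and are too conservative for direct use. The bound has a factor $|\cS|$ because blocks wake separately. Finally, we prove convergence of the NE-gap, not convergence to a single policy. It would be interesting to know whether the logarithmic factors can be removed, and whether a rule that moves every logit in every iteration can achieve the same regret.

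\appendix
\section{Proof of Lemma~\ref{lem:logistic} and Lemma~\ref{lem:noise}}\label{app:noise}
\begin{proof}[Proof of Lemma~\ref{lem:logistic}]
Let $z:=\theta_{s,a_i}-\log\sum_{a_i'\ne a_i}\exp(\theta_{s,a_i'})$ and $x:=\sigma(z)$. At state $s$, agent $i$ plays $a_i$ with probability $x$ and otherwise draws from a distribution that does not depend on $z$. Let $P_x$ and $r_x$ be the resulting state transition matrix and reward vector, defined for $x\in[0,1]$. In the system $(I-\gamma P_x)V_i=r_x$ only row $s$ depends on $x$, and it does so affinely. By Cramer's rule, $J_i=u(x)/v(x)$, where $u$ and $v(x):=\det(I-\gamma P_x)$ are affine. We have $v(x)>0$, because $\det(I-\gamma'P_x)$ equals $1$ at $\gamma'=0$ and does not vanish for $\gamma'\in[0,\gamma]$. Hence
\[
J_i=\frac{u(0)+e^zu(1)}{v(0)+e^zv(1)}=\frac{u(0)}{v(0)}+\Big(\frac{u(1)}{v(1)}-\frac{u(0)}{v(0)}\Big)\,\sigma\Big(z+\log\frac{v(1)}{v(0)}\Big).\qedhere
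\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $F(x):=f(\eta x)$ and $q:=10\eta$, so that $Kq\le0.01$. Let $D_jF(x)$ be the value of $F$ with $x_j$ set to $1$ minus its value with $x_j$ set to $-1$. Define
\[
I_j:=\bE|D_jF(\xi)|+\alpha,\qquad I:=\sum_{j=1}^KI_j.
\]
We compare every gain and loss with $I$.

\emph{Step 1: one line.} Let $g$ be the logistic function of a line and let $G(t):=g(\eta t)$. By \eqref{eq:ratio}, the increments $u_r:=G(r+1)-G(r)$, $r\in\{-2,-1,0,1\}$, have a common sign and satisfy $|u_r|\le e^{\eta|r-r'|}|u_{r'}|$. Since $G(1)-G(-1)=u_{-1}+u_0$ and $\eta\le10^{-3}$,
\begin{equation}\label{eq:incr}
0.499\,|G(1)-G(-1)|\le|u_r|\le|G(1)-G(-1)|.
\end{equation}
As $G$ is monotone, each $t\in[-2,2]$ therefore has a weight $w\in[-1,2]$ with
\begin{equation}\label{eq:interp}
G(t)=(1-w)G(-1)+wG(1).
\end{equation}
In particular $|1-w|+|w|\le3$. For $t=0$ the weight is $w=u_{-1}/(u_{-1}+u_0)\in[\sigma(-\eta),\sigma(\eta)]$, so $|w-\frac12|\le\eta/4$. If $G$ is constant we take $w=\frac12$. With $F$ in place of $G$, the identity \eqref{eq:interp} holds up to an error of at most $2\alpha$, and at most $\alpha$ when $t=0$.

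\emph{Step 2: oscillation over a few coordinates.} For $U\subseteq\{1,\dots,K\}$ let
\[
\osc_U(\xi):=\sup\big\{|F(x)-F(\xi)|:\ x\in[-2,2]^K,\ x_j=\xi_j\text{ for }j\notin U\big\}.
\]
Fix $U\neq\emptyset$. Let $o_r$ be the same supremum over the points that have at most $r$ coordinates outside $\{-1,1\}$. Applying \eqref{eq:interp} in one such coordinate gives $o_r\le3o_{r-1}+2\alpha$. Hence $\osc_U(\xi)\le3^{|U|}(o_0+\alpha)$.

Next, $o_0$ is at most the sum of the absolute differences of $F$ along all edges of the subcube through $\xi$ with free coordinates $U$. This subcube has $2^{|U|-1}$ edges in each direction $j\in U$, and their contribution has expectation $2^{|U|-1}\bE|D_jF(\xi)|$. Therefore
\[
\bE\osc_U(\xi)\le\tfrac12\,6^{|U|}\sum_{j\in U}I_j.
\]
This also holds for $U=\emptyset$. Now let $U$ be independent of $\xi$ and contain each index independently with probability $\lambda$. Then $\bE[6^{|U|}\mathbf 1\{j\in U\}]=6\lambda(1+5\lambda)^{K-1}$, and the event $U=\{j\}$ contributes $6\lambda(1-\lambda)^{K-1}$ to this expectation. Consequently
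\begin{align}
\bE\osc_U(\xi)&\le3\lambda e^{5K\lambda}I,\label{eq:osc1}\\
\bE\big[\osc_U(\xi)\mathbf 1\{|U|\ge2\}\big]&\le3\lambda\big[(1+5\lambda)^{K-1}-(1-\lambda)^{K-1}\big]I\le18K\lambda^2e^{5K\lambda}I.\label{eq:osc2}
\end{align}

\emph{Step 3: the cost of the noise.} We round the origin to a vertex one coordinate at a time, as is customary for multilinear extensions (see, e.g., \cite{calinescu}). Let $Z_1,\dots,Z_K$ be independent and uniform on $[0,1]$. Given $X_1,\dots,X_{j-1}$, let $w_j$ be the weight in \eqref{eq:interp} for $t=0$ on the $j$-th line through $(X_1,\dots,X_{j-1},0,\dots,0)$. Set $X_j=1$ if $Z_j\le w_j$ and $X_j=-1$ otherwise. Each stage changes the expectation of $F$ by at most $\alpha$, so $\bE F(X)\ge F(0)-K\alpha$.

To compute $\bE F(\xi)$, realize $\xi$ by setting $\xi_j=1$ exactly when $Z_j\le\frac12$. Then $X$ and $\xi$ agree outside $U:=\{j:|Z_j-\frac12|\le\eta/4\}$. By symmetry about $\frac12$, this set is independent of $\xi$, and it contains each index independently with probability $\eta/2$. By \eqref{eq:osc1},
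\begin{equation}\label{eq:cost}
\bE F(\xi)\ge F(0)-K\alpha-2\eta I=F(0)-K\alpha-0.2\,qI.
\end{equation}

\emph{Step 4: the gain of the gradient steps.} Suppose $W=\{j\}$, and let $G$ belong to the $j$-th line through $\xi$. If $b_j=\sign g'(\eta\xi_j)$, then \eqref{eq:incr} gives $G(\xi_j+b_j)-G(\xi_j)\ge0.499|G(1)-G(-1)|$. Otherwise $|g'(\eta\xi_j)|\le\beta'$, so every $|u_r|$ is at most $\eta e^{3\eta}\beta'\le\beta'/2$. The same inequality then holds with $\beta'$ subtracted from its right side. Passing from $G$ to $F$, we get in both cases
\[
F(\xi+b_{\{j\}})-F(\xi)\ge0.499\big(|D_jF(\xi)|+\alpha\big)-2\alpha-\beta'.
\]
The event $W=\{j\}$ is independent of $(\xi,b)$ and has probability $q(1-q)^{K-1}\in[0.99q,q]$. On the event $|W|\ge2$ the loss is at most $\osc_W(\xi)$, which contributes at most $0.19\,qI$ by \eqref{eq:osc2} with $\lambda=q$. Thus
\[
\bE F(\xi+b_W)-\bE F(\xi)\ge(0.49-0.19)\,qI-0.01(2\alpha+\beta').
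\]
Adding \eqref{eq:cost} gives $\bE F(\xi+b_W)\ge F(0)+0.1\,qI-2K\alpha-\beta'$, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
\subsection{Analysis of one epoch}
Fix an epoch $\ell$, condition on everything before it, and drop the index $\ell$ from the parameters \eqref{eq:params}. Number its iterations $h=0,\dots,H-1$. Let $\vartheta_h$ be the parameter evaluated in iteration $h$, so that $\vartheta_H$ starts the next epoch. Put
\[
p:=\frac1{mH},\qquad\delta:=\frac1{(\ell+1)^2}=\frac{e^{-L}}{(1-\gamma)^2},\qquad\beta':=\frac\beta{1-\gamma},\qquad\zeta:=\alpha+\beta'.
\]
We may assume $\beta>0$: an exact oracle is $\beta$-accurate for every $\beta>0$, and all bounds below are continuous in $\beta$.

The waking coins can be drawn in advance, independently of all other randomness. They determine the \emph{schedule}, that is, which blocks wake and when. Let $K$ be the number of blocks that wake. Each block wakes independently with probability at most $pH=1/m$. If $k=m$ then $K\le k$. Otherwise $\Pr(K>k)\le\binom m{k+1}m^{-k-1}\le1/(k+1)!\le2^{-k}\le\delta$. Using also $p\le10^{-6}$, we have
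\begin{equation}\label{eq:schedule}
\bE K\le1,\qquad\Pr(K>k)\le\delta,\qquad(1-p)^{mH}\ge0.36.
\end{equation}
For a block $j=(i,s)$ let
\[
\psi_j:=\frac{\underline d(s)}{1-\gamma}\max_{a_i}\Adv_i^{\vartheta_0}(s,a_i)\ge0.
\]
By \eqref{eq:pdl} and the definitions of $D_\infty$ and of an $\alpha$-potential,
\begin{equation}\label{eq:gap}
\Gamma(\vartheta_0)\le D_\infty\sum_j\psi_j,\qquad\text{and}\qquad\Gamma(\theta)\le n(\Delta+\alpha)\ \text{ for all }\theta.
\end{equation}

\begin{lemma}[A block that wakes alone]\label{lem:alone}
Condition on a schedule in which only the block $j=(i,s)$ wakes, and does so in an iteration $h<H/2$. Then $\bE\Phi(\vartheta_H)-\Phi(\vartheta_0)\ge\psi_j-\delta-6\zeta$.
\end{lemma}
\begin{proof}
Condition also on the marked action $a_i$. Only its log-odds $z$ changes during the epoch. Let $z_0$ and $z_H$ be the initial and final values, and write $\Adv(z)$ for the advantage of $a_i$ at $s$. Let $\pi^\infty$ be the limiting policy as $z\to\infty$, and let $d^\infty:=d_{\pi^\infty}(s)$. By continuity, $d^\infty\in[\underline d(s),1]$. By \eqref{eq:pdl}, the remaining gain is
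\[
R(z):=J_i(\pi^\infty)-J_i(z)=\frac{d^\infty\Adv(z)}{1-\gamma}.
\]
The action was greedy for a $\beta$-accurate estimate at $\vartheta_0$, so $R(z_0)\ge\psi_j-2\beta'$. Also $\Phi(\vartheta_H)-\Phi(\vartheta_0)\ge R(z_0)-R(z_H)-\alpha$. It therefore suffices to show
\begin{equation}\label{eq:remaining}
\bE R(z_H)\le\delta+4\beta'.
\end{equation}

By Lemma~\ref{lem:logistic}, $R(z)=c_1/(1+e^{z+c_2})$ for some constants $c_1,c_2$. If $c_1\le\beta'$, then \eqref{eq:remaining} is immediate. Otherwise $R$ is decreasing, $e^zR(z)$ is increasing, and $R(z^*)=\beta'$ for a unique $z^*$. Hence
\begin{equation}\label{eq:R}
R(z)\le\beta'+\beta'e^{z^*}e^{-z}\qquad\text{for all }z.
\end{equation}
The other actions have total probability $1-\sigma(z)\le e^{-z}$, and action values lie in $[0,1/(1-\gamma)]$. So $\Adv(z)\le e^{-z}/(1-\gamma)$, which gives $\beta'e^{z^*}=e^{z^*}R(z^*)\le(1-\gamma)^{-2}$.

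If $z<z^*$, then $\Adv(z)>\beta$ and the oracle reports a positive sign. Consider an iteration after waking, other than the last, in which the reported sign is $b$. In conditional expectation it multiplies $e^{-z}$ by $(1-10\eta+10\eta e^{-\eta b})\cosh\eta$. For $\eta\le10^{-3}$ this factor is at most $1-9\eta^2$ if $b=1$, and at most $1+11\eta^2$ in any case. Since $b\ne1$ implies $z\ge z^*$, the new value $z^+$ satisfies
\[
\bE\big[e^{-z^+}\,\big|\,z\big]\le(1-9\eta^2)e^{-z}+20\eta^2e^{-z^*}.
\]
After the waking iteration, $e^{-z}\le e^{L+\eta}$. At least $H/2-1\ge L/\eta^2-1$ iterations of the above kind follow. The last iteration multiplies $e^{-z}$ by at most $e^\eta$. As $L>1$,
\[
\bE e^{-z_H}\le e^{L+2\eta-9L+9\eta^2}+\tfrac{20}9e^\eta e^{-z^*}\le e^{-L}+3e^{-z^*}.
\]
Substituting into \eqref{eq:R} gives $\bE R(z_H)\le4\beta'+e^{-L}(1-\gamma)^{-2}$, which is \eqref{eq:remaining}.
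\end{proof}

\begin{lemma}[Sufficient ascent]\label{lem:epoch}
\[
\bE\Phi(\vartheta_H)-\Phi(\vartheta_0)\ge\frac{\Gamma(\vartheta_0)}{6mD_\infty}-(1+\Delta)\delta-3H\zeta.
\]
\end{lemma}
\begin{proof}
First condition on a schedule with $K\le k$. We claim that
\begin{equation}\label{eq:safe}
\bE\Phi(\vartheta_H)-\Phi(\vartheta_0)\ge-K(\delta+3H\zeta).
\end{equation}
Let $y_0:=\vartheta_0$, and let $y_{h+1}$ be the parameter just before the noise step of iteration $h$. The last iteration has no noise, so $y_H=\vartheta_H$. We pass from $y_h$ to $y_{h+1}$ by the noise of iteration $h-1$, then the gradient steps of iteration $h$, and then the lifts of iteration $h$. The first two operations concern the same logits, namely the marked logits of the $K_h\le K$ blocks that are awake at the start of iteration $h$. If $K_h=0$, they do nothing.

If $K_h\ge1$, condition on the history up to $y_h$, which determines these logits. Let $f(x)$ be the value of $\Phi$ when $x\in\bR^{K_h}$ is added to them. On a coordinate line belonging to agent $i$, the function $J_i$ is logistic by Lemma~\ref{lem:logistic}, and $\Phi-J_i$ varies by at most $\alpha$. So $J_i$ plus a constant can serve as $g$ in Lemma~\ref{lem:noise}. Let $b$ be the vector of reported signs. By \eqref{eq:grad}, a reported sign differs from $\sign g'$ only if the true advantage is at most $\beta$ in absolute value, and then $|g'|\le\beta'$. The coins of Step 1 are independent of the noise and of the oracle. By Lemma~\ref{lem:noise}, the first two operations lower the expectation of $\Phi$ by at most $2K_h\alpha+\beta'\le2K\zeta$.

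A lift mixes one distribution $\pi_i(\cdot|s)$ with the point mass at the marked action, with mixing weight at most $\sigma(-L)\le e^{-L}$. By \eqref{eq:pdl} it lowers $J_i$ by at most $e^{-L}(1-\gamma)^{-2}=\delta$, whatever the other blocks play. Performing the $K$ lifts one after another therefore lowers $\Phi$ by at most $K(\delta+\alpha)$ in total. Summing over the $H$ iterations proves \eqref{eq:safe}.

Let $E_j$ be the event that the schedule is as in Lemma~\ref{lem:alone}. These events are disjoint, and by \eqref{eq:schedule},
\[
\Pr(E_j)=\sum_{h<H/2}p(1-p)^h(1-p)^{(m-1)(H-1)}\ge\frac{Hp}2(1-p)^{mH}\ge\frac1{6m}.
\]
On $E_j$ we have $K=1$, and Lemma~\ref{lem:alone} improves the right side of \eqref{eq:safe} by $\psi_j$. If $K>k$, the loss is at most $\Delta$. Averaging over schedules gives
\[
\bE\Phi(\vartheta_H)-\Phi(\vartheta_0)\ge\frac1{6m}\sum_j\psi_j-(\delta+3H\zeta)\,\bE K-\Delta\Pr(K>k).
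\]
The lemma follows from \eqref{eq:schedule} and \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Policies inside an epoch]\label{lem:shift}
For $0\le h\le H-1$,
\[
\bE\Gamma(\vartheta_h)\le3\,\bE\Gamma(\vartheta_H)+n(\Delta+\alpha)\delta.
\]
\end{lemma}
\begin{proof}
Let $Y_h$ consist of $\vartheta_h$, the set of the $K_h$ blocks awake at the start of iteration $h$, and their marks. Iterations $0,\dots,H-2$ apply the same rule, and the law of the oracle depends only on the current parameter. Hence $Y_0,\dots,Y_{H-1}$ is a time-homogeneous Markov chain.

With probability at least $(1-p)^{mH}\ge0.36$, no block wakes in the first $H-1-h$ iterations. On this event $Y_{H-1-h}=Y_0$, so the conditional law of $Y_{H-1}$ is the law of $Y_h$. If $K_{H-1}\le k$, then with probability at least $(1-10\eta)^k\ge0.99$ no block takes a gradient step in the last iteration, and so $\vartheta_H=\vartheta_{H-1}$. Since $\Gamma\ge0$,
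\[
\bE\Gamma(\vartheta_H)\ge0.36\cdot0.99\cdot\bE\big[\Gamma(\vartheta_h)\mathbf 1\{K_h\le k\}\big]\ge\tfrac13\,\bE\big[\Gamma(\vartheta_h)\mathbf 1\{K_h\le k\}\big].
\]
By \eqref{eq:schedule} and \eqref{eq:gap}, the event $K_h>k$ contributes at most $n(\Delta+\alpha)\delta$ to $\bE\Gamma(\vartheta_h)$.
\end{proof}

\subsection{Summing over epochs}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $\Theta_\ell$ be the parameter at the start of epoch $\ell$, and let $\delta_\ell:=(\ell+1)^{-2}$, so that $\sum_\ell\delta_\ell\le1$. Telescoping Lemma~\ref{lem:epoch} gives, for every $N\ge1$,
\begin{equation}\label{eq:telescope}
\sum_{\ell=1}^N\bE\Gamma(\Theta_\ell)\le6mD_\infty\Big(1+2\Delta+3\zeta\sum_{\ell=1}^NH_\ell\Big).
\end{equation}
Write $\Lambda:=H_{T+1}$. If $T<\Lambda$, the theorem follows from $\Gamma\le n(\Delta+\alpha)$. Suppose $T\ge\Lambda$, and let $N\le T$ be the epoch that contains iteration $T-1$. The sequence $H_\ell$ is nondecreasing, so $H_\ell\le\Lambda$ for $\ell\le N+1$, and $\sum_{\ell\le N+1}H_\ell\le T+2\Lambda\le3T$. By Lemma~\ref{lem:shift} and \eqref{eq:telescope},
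\begin{align*}
\bE\,\Reg(T)&\le\Lambda\sum_{\ell=1}^N\Big(3\,\bE\Gamma(\Theta_{\ell+1})+n(\Delta+\alpha)\delta_\ell\Big)\\
&\le\Lambda\Big(18mD_\infty(1+2\Delta+9\zeta T)+n(\Delta+\alpha)\Big)\le163\,mD_\infty\Lambda\,(1+\Delta+\zeta T).
\end{align*}
The order of $\Lambda$ is read off from \eqref{eq:params}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We first work under Assumption~\ref{as:explore} and prove the theorem with $D_\infty$ in place of $\kappa$. Theorem~\ref{thm:robust} with $\alpha=\beta=0$ gives
\[
\bE\,\Reg(T)\le B:=163\,mD_\infty H_{T+1}(1+\Delta).
\]

\emph{Tail bound.} Lemmas~\ref{lem:epoch} and~\ref{lem:shift} hold conditionally on the past and for any starting parameter. We may therefore begin the summation at any epoch. It follows that, given the history at the start of any epoch, the expected regret still to be incurred before time $T$ is at most $B$. A single epoch contributes at most $H_{T+1}n\Delta\le B$ to $\Reg(T)$.

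Count only the regret incurred before time $T$, and cut time into segments as follows. A segment is completed at the first epoch boundary at which its regret exceeds $2B$, and the next segment starts there. By Markov's inequality, each segment is completed with conditional probability at most $1/2$. Every segment, completed or not, has regret at most $3B$. So $\Reg(T)>3rB$ requires at least $r$ completed segments, which has probability at most $2^{-r}$.

\emph{Asymptotic statements.} By \eqref{eq:telescope} with $\zeta=0$, $\sum_\ell\bE\Gamma(\Theta_\ell)<\infty$. Hence $\sum_\ell\Gamma(\Theta_\ell)<\infty$ almost surely. Also $\bE\Gamma(\Theta_\ell)\to0$, and Lemma~\ref{lem:shift} gives $\bE\Gamma(\theta^{(t)})\to0$.

\emph{Removing Assumption~\ref{as:explore}.} The advantages do not depend on $\rho$, so neither do the iterates. Let $\rho'(s):=\frac12\rho(s)+\frac1{2|\cS|}$. By Definition~\ref{def:mpg}, the game with initial distribution $\rho'$ is an MPG with the same $\phi$. In that game $d_\theta(s)\ge(1-\gamma)/(2|\cS|)$, so Assumption~\ref{as:explore} holds and $D_\infty\le2|\cS|/(1-\gamma)$.

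For fixed $\theta_{-i}$, agent $i$ faces a discounted Markov decision process, which has a policy that is optimal at all states simultaneously. Let $V_i^*\ge V_i^\theta$ be its value. Softmax policies are dense among stationary policies, so $\NEgap_i(\theta)=\sum_s\rho(s)(V_i^*(s)-V_i^\theta(s))$. Since $\rho\le2\rho'$, every gap under $\rho$ is at most twice the corresponding gap under $\rho'$. All the conclusions above thus hold in every MPG with $D_\infty$ replaced by $4|\cS|/(1-\gamma)$. Taking the better of the two bounds completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $n|\cS|=3$, $\kappa=1$, $\gamma=0$ and $\phi=r$.

For the lower bound, call a profile a \emph{tie} if its two largest entries are equal, and a \emph{lead} if they differ by one. Let $u<T$ be the largest entry. At a tie, the unique best response of every agent is $u+1$, and the NE-gap is at least $1/2$. The next profile is a lead if exactly one agent moves, and a tie otherwise. At a lead, the leader already plays its unique best response, and that of each other agent is $u+1$. The next profile is a tie if both of these agents move, and a lead otherwise.

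The largest entry at time $t$ is at most $t$, so this description applies for all $t<T$. The probability $P_t$ of a tie at time $t$ therefore satisfies $P_0=1$ and
\[
P_{t+1}=\big(1-3p(1-p)^2\big)P_t+p^2(1-P_t).
\]
This affine map has slope $(1-p)(1-2p+3p^2)\ge0$ and fixed point $p/(p+3(1-p)^2)\in[p/3,1]$. Hence $P_t\ge p/3$ for all $t<T$. Also $P_t\ge1-3pt$, because with at least this probability nobody has moved before time $t$.

If $p\ge1/\sqrt T$, the first bound gives $\sum_{t<T}P_t\ge\sqrt T/3$. Otherwise the second gives $\sum_{t<T}P_t\ge\int_0^{\sqrt T/3}(1-3t/\sqrt T)\,dt=\sqrt T/6$. In both cases $\bE\,\Reg(T)\ge\frac12\sum_{t<T}P_t\ge\sqrt T/12$.
\end{proof}

\end{document}
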